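# Counting the Prototypes between Clustering and Dimensionality Reduction with Gromov-Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gromov-Wasserstein reduction model of Van Assel et al. summarizes $N$ samples by $n$ prototypes in $\mathbb R^d$. It is a clustering method for small $n$ and becomes kernel PCA for $n=N$. We determine how fast it passes from one to the other, in the worst case over doubly stochastic positive semidefinite affinities. The answer does not involve $N$. For fixed $d$ we find the excess loss up to constants for every $n>d$: it follows a Cheeger-type bound, rests on a plateau, and then decays like $n^{-2/(d+1)}$. For large $d$ the plateau resolves into a staircase with integer heights. If $1/\alpha$ is not an integer and the first $d$ nontrivial Laplacian eigenvalues sum to at least $1/d$, then $\exp(d^\alpha)$ clusters preserve that sum within a factor $\lceil 1/\alpha\rceil+o(1)$. This factor is optimal.

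## 1 Introduction

Spectral clustering and spectral dimensionality reduction (DR) optimize the same kind of quotient. Clustering restricts the embedding to take few values, while DR leaves it free. Cheeger's inequality and its higher-order versions compare these two extremes [3, 4]. Van Assel, Vincent-Cuaz, Vayer, Flamary and Courty [1] connect them through a semi-relaxed Gromov-Wasserstein (GW) problem, in which the number $n$ of prototypes and their dimension $d$ are chosen independently. They argue that the intermediate models are useful summaries. This raises a quantitative question: *how many prototypes does it take to do nearly as well as DR?*

**Contributions.** We answer this question for the quadratic loss and doubly stochastic positive semidefinite (PSD) affinities, with no assumption of geometry, moments or eigengap. Section 2 expresses the model through the spectrum of a coarsened graph. Theorem 1 then gives the worst-case excess loss for all $n>d$, up to constants depending on $d$. In Section 3 we let $d$ grow. Theorem 2 shows that the best approximation factor drops from $j+1$ to $j$ when $\log n$ passes $d^{1/j}$, up to logarithmic factors. Section 4 describes the extremal affinities. Proofs are in the appendices.

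## 2 Reformulation of Joint Reduction via Graph Coarsening

**Stochastic affinities.** Let $h$ be a positive probability vector on $V=\{1,\dots,N\}$. An *affinity* is a symmetric PSD matrix $A\in\mathbb R_+^{N\times N}$ with $Ah=\mathbf 1$. Examples come from Gaussian kernels after symmetric Sinkhorn scaling, and from the lazy random walk on any weighted graph.

The Markov operator $P=A\operatorname{diag}(h)$ is self-adjoint on $L^2(h)$. The Laplacian $I-P$ has eigenvalues $0=\lambda_0\le\dots\le\lambda_{N-1}\le1$. Throughout, $d\ge1$, $N>d$, $n>d$, and
$$\sigma:=\lambda_1+\dots+\lambda_d .$$

**Gromov-Wasserstein reduction.** With the centered kernel $C_X=A-\mathbf 1\mathbf 1^\top$, the model of [1] reads
$$\mathcal J(n,d):=\min_{Z\in\mathbb R^{n\times d}}\ \min_{T\in\mathcal U_n(h)}\ \sum_{x,y,k,l}\big([C_X]_{xy}-\langle z_k,z_l\rangle\big)^2T_{xk}T_{yl},\tag{GW-DR}$$
where $\mathcal U_n(h)=\{T\in\mathbb R_+^{N\times n}:T\mathbf 1=h\}$. The value $\mathcal J(N,d)$ is the kernel PCA loss. We study the *excess loss*
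$$\Delta:=\mathcal J(n,d)-\mathcal J(N,d).$$

**Coarsened spectrum.** For a partition $\mathcal P$ of $V$, compress $I-P$ to the functions that are constant on cells. This gives the normalized Laplacian of the coarsened graph. Denote its eigenvalues by $0=\lambda_0(\mathcal P)\le\lambda_1(\mathcal P)\le\cdots$, and put $\lambda_i(\mathcal P)=1$ for $i\ge|\mathcal P|$. Define
$$\sigma_n:=\min_{|\mathcal P|\le n}\ \sum_{i=1}^d\lambda_i(\mathcal P).$$
Thus $\sigma_{d+1}$ is the optimal normalized cut into $d+1$ parts, and $\sigma_N=\sigma$ is the optimum of Laplacian eigenmaps. Appendix A shows that (GW-DR) is solved by a hard clustering, and that
$$(1-\lambda_d)(\sigma_n-\sigma)\le\Delta\le2(\sigma_n-\sigma).\tag{1}$$

**Theorem 1.** *For $0<s\le1$, let*
$$\Psi_d(n,s)=\begin{cases}\sqrt s/n&\text{if } n\le s^{-1/2},\\ s&\text{if } s^{-1/2}\le n\le s^{-d/2},\\ (s/n^2)^{1/(d+1)}&\text{if } n\ge s^{-d/2}.\end{cases}$$
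*The supremum of $\Delta$ over all $N$, $h$ and $A$ with $\sigma\le s$ lies between $c_d\Psi_d(n,s)$ and $C_d\Psi_d(n,s)$, where $c_d,C_d>0$ depend only on $d$. The same holds for $\sigma_n-\sigma$.*

For $d=1$ the three regimes merge into
$$\lambda_1\le\sigma_n\le\lambda_1+C\sqrt{\lambda_1}/n .$$
This is Cheeger's inequality at $n=2$, and it closes to an equality as $n\to\infty$. For $d\ge2$ there is a long range in which extra prototypes improve the worst case only by a constant factor. The final exponent $2/(d+1)$ is smaller than the usual quantization exponent $2/d$, because the embedding may spread over many scales.

## 3 Joint Reduction in High Embedding Dimension

**An integer staircase.** On the plateau, $\sigma_n/\sigma$ is bounded by a function of $d$. For large $d$ we can find the worst ratio exactly.

The *noisy hypercube* with parameter $\lambda\in(0,1)$ is the affinity $A_{xy}=\prod_i(1+(1-\lambda)x_iy_i)$ on $\{-1,1\}^d$, with uniform weights. It has $\sigma=d\lambda$.

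**Theorem 2.** *Let $j\ge1$ be an integer, $0<\varepsilon\le1/2$ and $\Lambda=\log(jd/\varepsilon)$. There is an absolute constant $C$ for which the following hold.*

*(i) Every affinity with $\sigma>0$ satisfies $\sigma+\Delta/2\le\sigma_n\le(1+\varepsilon)\,j\,\sigma$ whenever*
$$\log n\ge C\varepsilon^{-2}j^3\,d^{1/j}\,\Lambda^2\big(\Lambda+\log_+(1/\sigma)\big).$$

*(ii) The noisy hypercube with $\lambda\le\varepsilon/(j+1)$ satisfies $\sigma_n\ge\sigma+\Delta/2\ge(1-2\varepsilon)(j+1)\sigma$ whenever*
$$\log n\le\tfrac16(\varepsilon d)^{1/j}.$$

**Corollary 1.** *Fix $\alpha\in(0,1)$ with $1/\alpha\notin\mathbb N$, and let $n=\lfloor\exp(d^\alpha)\rfloor$. Taking suprema over affinities with $\sigma\ge1/d$,*
$$\lim_{d\to\infty}\sup\frac{\sigma_n}{\sigma}=\Big\lceil\frac1\alpha\Big\rceil,\qquad\lim_{d\to\infty}\sup\frac{\Delta}{2\sigma}=\Big\lfloor\frac1\alpha\Big\rfloor .$$

To obtain it, apply (i) with $j=\lceil1/\alpha\rceil$, apply (ii) with $j=\lfloor1/\alpha\rfloor$ and $\lambda=1/d$, and let $\varepsilon\to0$. Some lower bound on $\sigma$ is necessary, by the first regime of Theorem 1.

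In particular, a fixed factor below $2$ requires $\exp(\Omega(d))$ prototypes. Any fixed factor above $2$ requires only $\exp(O(\sqrt d\log^3d))$.

**Computation.** The clustering in (i) is built in three steps.

1. Rescale the spectral embedding radially, so that it occupies a number of scales independent of $N$.
2. Apply $j$ independent Gaussian projections, each to dimension about $d^{1/j}$.
3. Round the projected points.

The tensor product of the $j$ projections has at least $d$ coordinates and at most about $j$ times the original energy. The main work is to show that it certifies all $d$ eigenvalues, with no loss in the index. This tensor appears only in the analysis.

**Related work.** The endpoint $n=N$ is treated in [1, 2]. The endpoint $n=d+1$ is the subject of higher-order Cheeger inequalities [4, 5], with a recent sharp form in [6]. The closest work to ours is that of Lee, Oveis Gharan and Trevisan [4], who already use angular localization, Gaussian projection and the noisy hypercube. Their bounds on cuts scale as the square root of an eigenvalue and do not improve when more cells are allowed.

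Kwok et al. [7] approximate one eigenvector in $L^2$ by a step function, with an error governed by a higher eigenvalue. Braverman and Minzer [8] quantize one eigenvector of a small-set expander. The coarsening guarantees of [9, 10] are expressed through the cost of the partition obtained. Beier and Eckstein [11] prove GW quantization rates for a fixed Euclidean measure, with constants depending on that measure. We know of no earlier result giving the worst-case trade-off between $n$ and $d$.

Our proofs borrow IMS localization [12], dyadic truncation [13], products of random projections as polynomial features [14], Rudelson's symmetrization argument [15], and projection-cost preservation [16].

## 4 Extremal Examples

**The cycle and the funnel.** A cycle of length about $s^{-1/2}$ attains the first regime of Theorem 1. The other two regimes are attained by a diffusion on the cube $(0,1)^d$ with density $e^{-2\ell x_1}$. Its embedding spreads over about $\ell$ scales, and each scale needs its own $d$-dimensional grid of prototypes. Changing the embedding substantially costs about $s/\ell^2$. Balancing these two costs gives the exponent $2/(d+1)$.

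**Is nonnegativity needed?** Take $h_x\propto4^{-x}$ and $f(x)=2^x$. Each cell $S$ satisfies $(\sum_{x\in S}2^{-x})^2\le4\sum_{x\in S}4^{-x}$. Averaging over $n$ cells therefore keeps at most a fraction $4n/N$ of $\|f\|^2$. Splitting each point into two copies with opposite signs makes $f$ centered and changes only the constant. Hence general centered PSD kernels, such as $ff^\top/\|f\|^2$, admit no rate independent of $N$.

**Should prototypes approximate the embedding?** Not always. Take the noisy hypercube with $\lambda=1/d$ and $\log n\approx d^{2/3}$. By (8) below, the cell averages of any clustering keep a vanishing fraction of the variance of the kernel PCA embedding. Yet Theorem 2 gives $\Delta\le2+o(1)$, whereas $Z=0$ has excess loss about $d$. The construction achieves this with functions of degree two, in place of the degree-one functions chosen by DR.

## 5 Concluding Remarks

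For stochastic affinities, the number of prototypes that suffices is governed by $d$, $\sigma$ and the desired accuracy. Three questions remain open. Theorem 2 controls the sum of the eigenvalues, and we do not know whether each eigenvalue obeys the same staircase. Its steps are located only up to logarithmic factors in $\log n$. Finally, our arguments do not cover the Kullback-Leibler loss of neighbor embeddings.

## A Framing GW-DR as the Quantization of an Isotropic Map

Write $\mu_i=1-\lambda_i$ and $\mu_i(\mathcal P)=1-\lambda_i(\mathcal P)$. By the min-max principle, $0\le\mu_i(\mathcal P)\le\mu_i$, and refining $\mathcal P$ can only increase $\mu_i(\mathcal P)$. We may therefore restrict to partitions with more than $d$ cells. The following lemma is a rank-constrained counterpart of [1, Theorem 1].

**Lemma 1.** *Problem (GW-DR) has a hard clustering among its solutions, and*
$$\Delta=\min_{|\mathcal P|\le n}\sum_{i=1}^d\big(\mu_i^2-\mu_i(\mathcal P)^2\big).$$
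*In particular, (1) holds.*

*Proof of Lemma 1.* The matrix $C_X$ is PSD, so $[C_X]_{xy}=\langle\xi_x,\xi_y\rangle$ for some vectors $\xi_x$. Fix $T$, let $\bar h=T^\top\mathbf 1$, and ignore empty columns. Expand the square and apply the Eckart-Young theorem. The minimum over $Z$ equals $\sum_{i\ge1}\mu_i^2$ minus the sum of the squares of the $d$ largest eigenvalues of
$$\operatorname{diag}(\bar h)^{-1/2}\,T^\top C_XT\,\operatorname{diag}(\bar h)^{-1/2}.$$
This matrix has the same nonzero eigenvalues as $\sum_km_km_k^\top/\bar h_k$, where $m_k=\sum_xT_{xk}\xi_x$. The subtracted quantity is thus
$$\max_{S\succeq0,\ \operatorname{rk}S\le d}\ 2\sum_k\frac{m_k^\top Sm_k}{\bar h_k}-\|S\|_F^2,\qquad\text{with }0/0=0.$$
This is convex in $T$, so it is maximal at an extreme point of $\mathcal U_n(h)$. Such a point is the scaled membership matrix of a partition $\mathcal P$, and the eigenvalues in question are then $\mu_1(\mathcal P),\dots,\mu_d(\mathcal P)$. Finally, (1) follows from $\mu_d\le\mu_i+\mu_i(\mathcal P)\le2$. ∎

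**Isotropic maps.** Put $D=d+1$ and $W_{xy}=h_xh_yA_{xy}$. For a vector-valued map $F$ on $V$, define
$$\Gamma(F)=\sum_xh_xF(x)F(x)^\top,\qquad\|F\|^2=\operatorname{tr}\Gamma(F),\qquad\mathcal E(F)=\frac12\sum_{x,y}W_{xy}|F(x)-F(y)|^2 .$$
The energy $\mathcal E$ is the quadratic form of $I-P$, so $\mathcal E(F)\le\|F\|^2$. Call $F:V\to\mathbb R^D$ *isotropic* if $\Gamma(F)=I$. Ky Fan's principle, applied to the partition into level sets, gives
$$\sigma_n\le\mathcal E(F)\quad\text{for every isotropic }F\text{ with at most }n\text{ values}.\tag{2}$$

From now on, $F=(1,f_1,\dots,f_d)$ is formed by the first $D$ orthonormal eigenfunctions. It is isotropic, nowhere zero, and has $\mathcal E(F)=\sigma$. Its shells
$$V_m=\{x:e^{m-1}<|F(x)|\le e^m\}$$
can be arbitrarily numerous. The next lemma discards most of them.

**Lemma 2.** *For every integer $\ell\ge1$ there are an isotropic map $G$ and numbers $\kappa_m\ge0$, at most $6\ell D^2$ of them nonzero, such that*
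$$\mathcal E(G)\le(1+3\ell^{-2})\sigma,\qquad\sum_mh(V_m)\kappa_m^2\le15D,$$
*and, for all $x,y\in V_m$,*
$$|G(x)|\le\kappa_m,\qquad|G(x)-G(y)|\le3\kappa_me^{-m}|F(x)-F(y)| .$$

*Proof of Lemma 2.* For $b\in\mathbb Z$, let $\chi_b(t)=\cos\big(\frac\pi2(t/\ell-b)\big)$ on $I_b=((b-1)\ell,(b+1)\ell]$, and $\chi_b=0$ elsewhere. The vector $\chi(t)=(\chi_b(t))_b$ has unit length and is $\frac{\pi}{2\ell}$-Lipschitz in $t$.

Put $t_x=\log|F(x)|$ and $c_{xy}=\langle F(x),F(y)\rangle=c_{xy}^+-c_{xy}^-$. For $\rho:V\to\mathbb R_+$, set
$$\mathcal D(\rho)=\frac12\sum_{x,y}W_{xy}\Big[\rho_xc_{xx}+\rho_yc_{yy}-2\sqrt{\rho_x\rho_y}\,c_{xy}^++(\rho_x+\rho_y)c_{xy}^-\Big].$$
This functional is convex and positively homogeneous, and $\mathcal E(\sqrt\rho F)\le\mathcal D(\rho)$. With $\rho^b_x=\chi_b(t_x)^2$,
$$\sum_b\mathcal D(\rho^b)=\sigma+\frac12\sum_{x,y}W_{xy}c_{xy}^+|\chi(t_x)-\chi(t_y)|^2\le(1+3\ell^{-2})\sigma .$$
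Here we used $c^+_{xy}(t_x-t_y)^2\le|F(x)-F(y)|^2$, which follows from $rr'\log^2(r/r')\le(r-r')^2$.

Consider the vectors
$$v_b=\Big(\Gamma\big(\sqrt{\rho^b}F\big),\ \mathcal D(\rho^b),\ \|\mathbf 1_{\{t_x\in I_b\}}F\|^2\Big).$$
Finitely many are nonzero, and they lie in a space of dimension $D(D+1)/2+2\le3D^2$. By Carathéodory's theorem for cones, $\sum_bv_b=\sum_ba_bv_b$ with $a_b\ge0$ and at most $3D^2$ nonzero coefficients.

Let $G=wF$, where $w=(\sum_ba_b\rho^b)^{1/2}$. The first component of this identity gives $\Gamma(G)=I$. The second gives
$$\mathcal E(G)\le\sum_ba_b\mathcal D(\rho^b)\le(1+3\ell^{-2})\sigma .$$

Each interval $(m-1,m]$ lies in exactly two windows $I_b,I_{b+1}$ and meets no other. Set $\kappa_m=e^m\sqrt{a_b+a_{b+1}}$. Each window contains $2\ell$ such intervals, which bounds the number of nonzero $\kappa_m$. The third component gives $\sum_mh(V_m)\kappa_m^2\le2e^2D\le15D$.

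On $V_m$ we have $w\le\kappa_me^{-m}$ and $|w(x)-w(y)|\le\frac\pi2\kappa_me^{-m}|t_x-t_y|$. If $|F(y)|\le|F(x)|$, then $|F(y)|\,|t_x-t_y|\le|F(x)-F(y)|$. The last two claims follow. ∎

## B The Three Regimes at Fixed Dimension

In this appendix, $C$, $c$ and the constants in $O(\cdot)$ depend only on $d$. For a scalar function $g\ne0$, write $\mathcal R(g)=\mathcal E(g)/\|g\|^2$.

### B.1 Upper Bounds

**Lemma 3.** *Let $\psi\ge0$ be nonzero and let $q\ge1$ be an integer. There is a nonzero $g$, supported in the support of $\psi$ and with at most $q$ nonzero values, such that*
$$\mathcal R(g)\le16\Big(\mathcal R(\psi)+\sqrt{\mathcal R(\psi)}/q\Big).$$

*Proof of Lemma 3.* Let $U$ be uniform on $[0,1)$. For $b\in\mathbb Z$, put
$$\psi_b=\min\{(\psi-2^b)_+,2^b\},\qquad\delta_b=2^b/q,\qquad g_b=\delta_b\lfloor\psi_b/\delta_b+U\rfloor .$$
Each $g_b$ has the required support and number of values. Since $g_b=2^b$ where $\psi\ge2^{b+1}$, we have $\sum_b\|g_b\|^2\ge\|\psi\|^2/16$.

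Fix $x,y$ and let $u_b=|\psi_b(x)-\psi_b(y)|$. This is the length of the part of $[2^b,2^{b+1}]$ lying between $\psi(x)$ and $\psi(y)$. Hence
$$\sum_bu_b^2\le|\psi(x)-\psi(y)|^2,\qquad\sum_b2^bu_b\le\tfrac12|\psi(x)^2-\psi(y)^2| .$$
The variable $|g_b(x)-g_b(y)|$ has mean $u_b$, and its values lie among two consecutive multiples of $\delta_b$. Its second moment is therefore at most $u_b^2+\delta_bu_b$. By the Cauchy-Schwarz inequality,
$$\mathbb E\sum_b\mathcal E(g_b)\le\mathcal E(\psi)+\frac1{4q}\sum_{x,y}W_{xy}|\psi(x)^2-\psi(y)^2|\le\mathcal E(\psi)+\frac{\sqrt{\mathcal E(\psi)}\,\|\psi\|}{q}.$$
Some choice of $U$ and $b$ gives the claim. ∎

**Lemma 4.** *We have $\sigma_n\le C(\sigma+\sqrt\sigma/n)$.*

*Proof of Lemma 4.* We first reprove a crude form of [4, Theorem 1.5]. The measure $\beta=\sum_xh_x|F(x)|^2\delta_{F(x)/|F(x)|}$ on the unit sphere has mass $D$. It satisfies $\int\langle u,v\rangle^2d\beta(v)=1$ for every unit vector $u$. Let $r^2=1/(2D)$. A cap of Euclidean radius $r$ has mass at most $1/(1-r^2)$, so $D-1$ such caps leave mass at least $1/2$ uncovered.

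We can therefore choose unit vectors $u_1,\dots,u_D$ successively, at mutual distances greater than $r$, so that each cap of radius $r/4$ around $u_i$ has mass at least $c$. The functions
$$\psi_i=\Big(\tfrac r2|F|-\big|F-|F|u_i\big|\Big)_+$$
have disjoint supports and norms at least $c$. They are $3$-Lipschitz functions of $F$, so $\mathcal R(\psi_i)\le C\sigma$.

If $n>D$, apply Lemma 3 to each $\psi_i$ with $q=\lfloor(n-1)/D\rfloor\ge n/(2D)$. After normalization, the resulting functions form an isotropic map with at most $Dq+1\le n$ values. Now use (2).

If $n=D$, take $q=1$. This yields disjoint sets $S_1,\dots,S_D$, and we may assume that $S_D$ is the heaviest. Replace it by the complement of $S_1\cup\dots\cup S_{D-1}$. The indicator of this complement has Rayleigh quotient at most $\sum_{i<D}\mathcal R(\mathbf 1_{S_i})$, and (2) applies again. ∎

**Lemma 5.** *If $\sigma>0$ and $\theta:=(\sigma/n^2)^{1/D}\le\sigma$, then $\sigma_n\le\sigma+C\theta$.*

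*Proof of Lemma 5.* Take $G$ from Lemma 2 and let $0<\delta<1$. The first coordinate of $F$ is constant, so $F(V_m)$ lies in a $d$-dimensional ball of radius $e^m$. Split $V_m$ into at most $(3/\delta)^d$ pieces on which $F$ has diameter at most $2\delta e^m$.

On each piece, $G$ takes its values in a cube of side $6\delta\kappa_m$. Round $G(x)$ to a random vertex of this cube, with mean $G(x)$. The rounded map $G+\eta$ has at most $C\ell\delta^{-d}$ values. Moreover $\mathbb E\eta=0$, and $\|\eta\|\le C\delta$ always.

Let $H(\cdot)$ be the $D\times D$ matrix of the energy form on the coordinates of a map. Then $0\preceq H(G)\preceq I$, and
$$\Gamma(G+\eta)=I+\Gamma_1+O(\delta^2),\qquad H(G+\eta)=H(G)+H_1+O(\delta^2),$$
where $\Gamma_1$ and $H_1$ are linear in $\eta$ and of size $O(\delta)$. For $\delta\le c$, the map $\Gamma(G+\eta)^{-1/2}(G+\eta)$ is isotropic, with energy
$$\operatorname{tr}\big(\Gamma(G+\eta)^{-1}H(G+\eta)\big)=\mathcal E(G)+\operatorname{tr}\big(H_1-\Gamma_1H(G)\big)+O(\delta^2).$$
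The middle term has mean zero. So some outcome has energy at most $\sigma+3\sigma/\ell^2+C\delta^2$.

Choose $\ell=\lceil\sqrt{\sigma/\theta}\rceil$ and $\delta=K\sqrt\theta$. The number of values is at most $CK^{-d}\sqrt\sigma\,\theta^{-D/2}=CK^{-d}n$. This is at most $n$ for a suitable $K$ depending on $d$, and (2) concludes. If this choice gives $\delta>c$, then $\theta$ is bounded below and the bound $\sigma_n\le d$ suffices. ∎

### B.2 Lower Bounds

**The funnel.** Fix $\ell\ge7$ and $0<\tau\le\ell^{-2}$. Equip $\Omega=(0,1)^d$ with the measure $d\omega=e^{-2\ell x_1}dx$. Consider the Dirichlet form $\int|\nabla u|^2d\omega$ on the $H^1$ functions that vanish on the faces $x_1\in\{0,1\}$, and let $\mathcal A\succeq0$ be its operator. The resolvent $S=(I+\tau\mathcal A)^{-1}$ is symmetric, preserves positivity, and satisfies $S1\le1$.

The substitution $u=e^{\ell x_1}v$ identifies $L^2(\omega)$ with $L^2(dx)$ and turns the form into $\int(|\nabla v|^2+\ell^2v^2)\,dx$. In these coordinates, $I-S$ has the eigenfunctions
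$$\sin(\pi k_1x_1)\prod_{i\ge2}\cos(\pi k_ix_i),\qquad k_1\ge1,\quad k_2,\dots,k_d\ge0 .$$
The eigenvalues are $\phi(\nu_k)$, where $\nu_k=\pi^2|k|^2$ and $\phi(\nu)=1-(1+\tau\ell^2+\tau\nu)^{-1}$.

Exactly $d$ modes have $\nu_k\le2\pi^2$, and we call them *low*. They are the coordinates of
$$\varphi(x)=\sin(\pi x_1)\,(1,\cos\pi x_2,\dots,\cos\pi x_d).$$
Their eigenvalues have sum $\sigma_*\le d\tau(\ell^2+2\pi^2)\le\frac32d\tau\ell^2$. Every other mode has $\nu_k\ge3\pi^2$, so
$$\phi(\nu_k)-\phi(2\pi^2)\ge\frac{\tau\nu_k/3}{3(2+\tau\nu_k)}\ge\frac{\min\{\tau\nu_k,1\}}{27}.\tag{3}$$

**Lemma 6.** *There is $\epsilon>0$, depending only on $d$, with the following property. Suppose that $u:\Omega\to\mathbb R^d$ has orthonormal coordinates in $L^2(\omega)$ and that $\sum_i\langle u_i,(I-S)u_i\rangle_\omega\le\sigma_*+\epsilon^2\tau$. Then $u$ takes at least $2^{-D}\ell\tau^{-d/2}$ values.*

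*Proof of Lemma 6.* Let $v=e^{-\ell x_1}u$, and let $p_k$ be its squared norm on mode $k$. Then $0\le p_k\le1$ and $\sum_kp_k=d$. The weight missing from the low modes equals the weight on the others, so (3) gives
$$\sum_{k\text{ not low}}p_k\min\{\tau\nu_k,1\}\le27\epsilon^2\tau .$$
In particular, the low part of $v$ has Gram matrix $I+O(\epsilon^2)$. Multiply $u$ by an invertible matrix of bounded norm so that this low part becomes $\varphi$. Split the other modes according to whether $\tau\nu_k\le1$. We obtain
$$v=\varphi+a+b,\qquad\|a\|_{H^1}\le C\epsilon,\qquad\|b\|_{L^2}\le C\epsilon\sqrt\tau .$$

The pointwise characterization of Sobolev functions [17] provides $g\ge0$ with $\|g\|_{L^2}\le C\|a\|_{H^1}$ and
$$|a(x)-a(y)|\le|x-y|\,(g(x)+g(y))$$
for all $x,y$ outside a null set. Remove that set. Let $\Omega'$ be the part of $[\frac14,\frac34]^d$ on which $g\le\sqrt\epsilon$, $|a|\le\sqrt\epsilon$ and $|b|\le\sqrt{\epsilon\tau}$. For small $\epsilon$, Chebyshev's inequality gives $|\Omega'|\ge2^{-d}-C\epsilon\ge2^{-D}$.

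The map $\Theta(z)=(\log z_1,z_2/z_1,\dots,z_d/z_1)$ has bounded first and second derivatives on the convex set $\{z_1\ge\frac12,\ |z|\le D\}$. For $x,y\in\Omega'$, drop $b$, then replace $a(y)$ by $a(x)$, then drop $a(x)$ from both arguments. This gives
$$\Theta(v(x))-\Theta(v(y))=\Theta(\varphi(x))-\Theta(\varphi(y))+O\big(\sqrt\epsilon\,(|x-y|+\sqrt\tau)\big).$$

Suppose now that $u(x)=u(y)$. The left side is then $(-\ell(x_1-y_1),0,\dots,0)$. On the right,
$$\Theta(\varphi(x))=(\log\sin\pi x_1,\cos\pi x_2,\dots,\cos\pi x_d).$$
On $[\frac14,\frac34]$, the first coordinate has slope at most $\pi\le\ell/2$ in absolute value, and the others have slope at most $-2$. Therefore
$$\ell|x_1-y_1|+\sum_{i\ge2}|x_i-y_i|\le C\sqrt\epsilon\,(|x-y|+\sqrt\tau).$$
The left side is at least $|x-y|$, so it is at most $\sqrt\tau$ once $C\sqrt\epsilon\le\frac12$. Each level set of $u$ thus meets $\Omega'$ in volume at most $\tau^{d/2}/\ell$. ∎

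**Proof of Theorem 1.** Observe that
$$\Psi_d(n,s)=\max\Big\{\sqrt s/n,\ \min\{s,(s/n^2)^{1/D}\}\Big\}.$$
This is increasing in $s$. The upper bounds follow from (1), using Lemma 4 when $n\sigma^{d/2}\le1$ and Lemma 5 otherwise.

For the lower bounds we may assume $s\le\frac12$, since $\Psi_d(n,s/2)\ge\Psi_d(n,s)/2$. By (1) it then suffices to bound $\sigma_n-\sigma$.

*First regime.* Take the lazy walk on a cycle of length $N=\lceil\pi d^{3/2}/\sqrt s\rceil$. Its Laplacian eigenvalues are $\sin^2(\pi k/N)$, so $\sigma\le s$. Let $g$ have mean zero and at most $n$ values. Every gap between consecutive values is crossed by an edge, so
$$\mathcal E(g)=\frac1{4N}\sum_x(g(x+1)-g(x))^2\ge\frac{(\max g-\min g)^2}{4Nn}\ge\frac{\|g\|^2}{Nn}.$$
Hence $\sigma_n-\sigma\ge1/(Nn)-s$. This is at least $c\,\Psi_d(n,s)$ when $n\le c/\sqrt s$.

*Remaining regimes.* For larger $n$ we have $\Psi_d(n,s)\le C\min\{s,(s/n^2)^{1/D}\}$. Take the funnel with
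$$\ell=7\max\{1,(ns^{d/2})^{1/D}\},\qquad\tau=\frac{s}{d\ell^2}=\frac{\min\{s,(s/n^2)^{1/D}\}}{49d}.$$
Then $n<2^{-D}\ell\tau^{-d/2}$. It remains to make this example finite.

Cut $\Omega$ into small dyadic cubes $Q_x$, viewed as vertices of mass $\omega(Q_x)$. Add a vertex $*$ of mass $K\ge1$. Join distinct vertices with the weights
$$W_{xy}=\tfrac12\langle\mathbf 1_{Q_x},S\mathbf 1_{Q_y}\rangle_\omega,\qquad W_{x*}=\tfrac12\langle\mathbf 1_{Q_x},1-S1\rangle_\omega ,$$
and add loops so that the row sums equal the masses. The matrix $W$ is nonnegative and diagonally dominant, hence PSD. After division by the total mass, it defines an affinity.

The map $g\mapsto u=g-g(*)$ is a bijection from mean-zero functions on the vertices to step functions on $\Omega$. Before normalization, $g$ has energy $\frac12\langle u,(I-S)u\rangle_\omega$. Its squared norm lies between $(1-1/K)\|u\|_\omega^2$ and $\|u\|_\omega^2$.

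The min-max principle has two consequences. First, $2\sigma\to\sigma_*$ as the mesh tends to $0$ and $K\to\infty$, because step functions are dense and $I-S$ is bounded. Second, $2\sigma_n\ge\sigma_*+\epsilon^2\tau$, by Lemma 6. A fine mesh and a large $K$ therefore give $\sigma\le s$ and $\sigma_n-\sigma\ge\epsilon^2\tau/4$. ∎

## C The Staircase in High Dimension

In this appendix all constants are absolute.

### C.1 A Random Tensor Embedding

Let $\varepsilon$ be smaller than a suitable absolute constant. Take $G$ from Lemma 2 with $\ell=\lceil1/\varepsilon\rceil$. Write $G(x)=r_xu_x$ with $r_x\ge0$ and $|u_x|=1$, and put $\rho_{xy}=\langle u_x,u_y\rangle$. Set
$$p=2\lceil\log(jD/\varepsilon)\rceil,\qquad k=\lceil C_0\,p^2j^2D^{1/j}/\varepsilon^2\rceil,\qquad\eta=\sqrt8\,p\,k^{\frac1{2p}-\frac12}.$$
Since $k\le2C_0p^2e^p$, we have $k^{1/p}\le C\sqrt{C_0}$. A large absolute $C_0$ thus ensures
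$$\eta\le\varepsilon D^{-1/(2j)}/j,\qquad k\ge4j/\varepsilon^2.\tag{4}$$

Let $\Xi_1,\dots,\Xi_j$ be independent $k\times D$ matrices with independent $\mathcal N(0,1/k)$ entries, and define
$$\Phi(x)=r_x\;\Xi_1u_x\otimes\dots\otimes\Xi_ju_x .$$
We introduce the random factors one at a time, through the PSD matrices
$$[M_{a,b}]_{xy}=\sqrt{h_xh_y}\;r_xr_y\;\rho_{xy}^{\,b}\prod_{i\le a}\langle\Xi_iu_x,\Xi_iu_y\rangle .$$
The weighted kernel matrix of $\Phi$ is $\widehat M:=M_{j,0}$, and its mean is $M:=M_{0,j}$. Put $E=\widehat M-M$.

Let $U_i$ be the diagonal matrix with entries $(u_x)_i$. Then $\sum_iU_i^2=I$ and $M_{a,b+1}=\sum_iU_iM_{a,b}U_i$. This operation is positive, unital and trace preserving, so it does not increase Schatten norms. By isotropy, $M_{0,1}$ is an orthogonal projection of rank $D$. Consequently
$$0\preceq M_{0,b}\preceq I\quad(b\ge1),\qquad\operatorname{tr}M_{0,b}=D\quad(b\ge0).\tag{5}$$

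We use the noncommutative Khintchine inequality [18]. For even $q$ and independent standard Gaussian or Rademacher variables $\gamma_i$, the Schatten norms satisfy
$$\Big(\mathbb E\Big\|\sum_i\gamma_iB_i\Big\|_q^q\Big)^{1/q}\le\sqrt q\,\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|_{q/2},\Big\|\sum_iB_i^\top B_i\Big\|_{q/2}\Big\}^{1/2}.$$

**Lemma 7.** *We have $\mathbb E\|E\|_{\rm op}\le16\varepsilon$. For every fixed $B\succeq0$,*
$$\mathbb E\,(\operatorname{tr}BE)^2\le\varepsilon^2(\operatorname{tr}BM)^2,\qquad\mathbb E\operatorname{tr}(BE^2)\le C\varepsilon^2\operatorname{tr}BM .$$

*Proof of Lemma 7.* Write $[\![X]\!]=(\mathbb E\|X\|_p^p)^{1/p}$ and $m_{a,b}=[\![M_{a,b}]\!]^{1/2}$. Let $\gamma_{ti}$ be the entries of $\sqrt k\,\Xi_a$. Then
$$M_{a,b}=\frac1k\sum_{t=1}^kX_t,\qquad X_t=Y_tY_t^\top,\qquad Y_t=\sum_i\gamma_{ti}U_iM_{a-1,b}^{1/2}.$$
Given $\Xi_1,\dots,\Xi_{a-1}$, the $X_t$ are independent and identically distributed, with mean $M_{a-1,b+1}$.

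Apply Khintchine's inequality conditionally to $Y_t$, with $q=2p$. The two matrices on its right side are $M_{a-1,b+1}$ and $M_{a-1,b}$, so
$$[\![X_t]\!]\le2p\,m_{a-1,b}^2 .\tag{6}$$
With $Y=(Y_1\,\cdots\,Y_k)$ we have $\sum_tX_t^2=Y\operatorname{diag}(Y_t^\top Y_t)Y^\top$. Hölder's inequality for Schatten norms gives
$$\Big\|\sum_tX_t^2\Big\|_{p/2}\le\|kM_{a,b}\|_p\Big(\sum_t\|X_t\|_p^p\Big)^{1/p}.$$
Now use conditional symmetrization, Khintchine's inequality with $q=p$, the Cauchy-Schwarz inequality and (6):
$$[\![M_{a,b}-M_{a-1,b+1}]\!]\le\frac{2\sqrt p}{k}\big(k\,m_{a,b}^2\big)^{1/2}\big(2p\,k^{1/p}m_{a-1,b}^2\big)^{1/2}=\eta\,m_{a-1,b}\,m_{a,b}.\tag{7}$$
Thus $m_{a,b}^2\le m_{a-1,b+1}^2+\eta\,m_{a-1,b}\,m_{a,b}$, which implies
$$m_{a,b}\le m_{a-1,b+1}+\eta\,m_{a-1,b}.$$

By (5), $m_{0,0}\le\sqrt D$ and $m_{0,b}\le D^{1/(2p)}\le\sqrt e$ for $b\ge1$. Iterating the recursion gives, for $a\le j$,
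$$m_{a,b}\le\sum_{i=0}^a\binom ai\eta^{a-i}m_{0,b+i}\le3+\mathbf 1_{\{b=0\}}\,\eta^a\sqrt D .$$
By (4), $\eta^j\sqrt D\le\varepsilon/j$. Hence, for $1\le a\le j$,
$$m_{a,j-a}\le4,\qquad\eta\,m_{a-1,j-a}\le4\varepsilon/j .$$
The matrix $E$ is the sum of the martingale differences $E_a=M_{a,j-a}-M_{a-1,j-a+1}$. By (7), each has $[\![E_a]\!]\le16\varepsilon/j$. This proves the first claim.

From now on take $b=j-a$, and put $\zeta_a=\operatorname{tr}BM_{a,j-a}$. Conditionally, $\operatorname{tr}BX_t$ is a nonnegative quadratic form in standard Gaussian variables, with mean $\zeta_{a-1}$. Its conditional variance is therefore at most $2\zeta_{a-1}^2$. It follows that
$$\mathbb E\zeta_a^2\le(1+2/k)^a\zeta_0^2\le(1+\varepsilon^2)\zeta_0^2 .$$
This gives the second claim. It also gives $\mathbb E(\operatorname{tr}BX_t)^2\le4\zeta_0^2$.

Finally, by conditional independence, the Cauchy-Schwarz inequality and (6),
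$$\mathbb E\operatorname{tr}(BE_a^2)\le\frac1k\,\mathbb E\big[\|X_1\|_{\rm op}\operatorname{tr}BX_1\big]\le\frac{4p}{k}\,m_{a-1,j-a}^2\,\zeta_0\le\frac{16\varepsilon^2}{j^2}\,\zeta_0 .$$
Cross terms between different $E_a$ have mean zero, so summing over $a$ proves the third claim. ∎

A small operator norm for $E$ is not enough by itself, because $M$ may carry part of its trace on very small eigenvalues. The next lemma, in the style of [16], deals with them.

**Lemma 8.** *Let $Q$ be the spectral projection of $M$ on $[0,\frac12)$, and let $t=\operatorname{tr}QM$. Suppose that, for some $\epsilon\le1/10$,*
$$\|E\|_{\rm op}\le\epsilon,\qquad\|EQ\|_F^2\le\epsilon^2t,\qquad|\operatorname{tr}QE|\le\epsilon t .$$
*Then every orthogonal projection $R$ of rank $q\le D$ satisfies*
$$\operatorname{tr}\big((I-R)\widehat M\big)\ge(1-10\epsilon)(D-q).$$

*Proof of Lemma 8.* Put $R'=I-R$, $Q'=I-Q$ and $y=\operatorname{tr}R'M$. By (5),
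$$y=D-q+\operatorname{tr}R(I-M)\ge D-q+\tfrac12\operatorname{tr}RQ .$$
So $y\ge D-q$ and $\operatorname{tr}RQ\le2y$. From $Q'\preceq2M$ we get $\operatorname{tr}R'Q'\le2y$. Also
$$t=\operatorname{tr}R'QM+\operatorname{tr}RQM\le y+\tfrac12\operatorname{tr}RQ\le2y .$$
Now expand
$$\operatorname{tr}R'E=\operatorname{tr}R'Q'EQ'+2\operatorname{tr}R'Q'EQ+\operatorname{tr}QE-\operatorname{tr}RQEQ .$$
The second term is at most $2\|R'Q'\|_F\|EQ\|_F\le4\epsilon y$ in absolute value. Each of the other three is at most $2\epsilon y$. Hence $\operatorname{tr}R'\widehat M\ge(1-10\epsilon)y$. ∎

**Proof of Theorem 2(i).** The first inequality is (1). For the second, we bound the energy of $\Phi$, round it, and read off the coarsened eigenvalues.

*Energy.* Since $1-\rho^j\le j(1-\rho)$ on $[-1,1]$,
$$\mathbb E\,\mathcal E(\Phi)=\frac12\sum_{x,y}W_{xy}\big[(r_x-r_y)^2+2r_xr_y(1-\rho_{xy}^j)\big]\le j\,\mathcal E(G).$$
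Moreover, $\mathcal E(\Phi)=\operatorname{tr}B\widehat M$ for the PSD matrix $B=\operatorname{diag}(h)^{1/2}(I-P)\operatorname{diag}(h)^{-1/2}$. We also have $\mathbb E\|\Phi\|^2=D$ and $\mathbb E\prod_a\|\Xi_a\|_F^2=D^j$.

Apply Lemma 7 with this $B$ and with $Q$, and use Markov's inequality. There is an outcome for which the hypotheses of Lemma 8 hold with $\epsilon=C\varepsilon$, and
$$\mathcal E(\Phi)\le(1+C\varepsilon)j\sigma,\qquad\|\Phi\|^2\le CD,\qquad\prod_a\|\Xi_a\|_F\le CD^{j/2}.$$
Fix such an outcome.

*Rounding.* For $x\in V_m$, the tensor $\Phi(x)$ is a scalar in $[0,CD^{j/2}\kappa_m]$ times a product of $j$ unit vectors of $\mathbb R^k$. Round the scalar down to a multiple of $\delta\kappa_m$. Round each unit vector to a $\delta$-net of the sphere with at most $(3/\delta)^k$ points. Where $\kappa_m=0$, keep the value $0$.

The resulting map $\widetilde\Phi$ satisfies $|\widetilde\Phi-\Phi|\le\delta\kappa_m+j\delta|\Phi|$ on $V_m$. Choose $\delta=c\,\varepsilon\min\{1,\sqrt\sigma\}/(j\sqrt D)$. Lemma 2 then gives
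$$\|\widetilde\Phi-\Phi\|\le\varepsilon\min\{1,\sqrt\sigma\}.$$
Since $\sqrt{\mathcal E}$ is a seminorm bounded by $\|\cdot\|$, it follows that $\mathcal E(\widetilde\Phi)\le(1+C\varepsilon)j\sigma$.

The partition $\mathcal P$ into level sets of $\widetilde\Phi$ satisfies
$$|\mathcal P|\le1+6\ell D^2\big(1+CD^{j/2}/\delta\big)(3/\delta)^{jk}.$$
Thus $\log|\mathcal P|\le Cjk\log(3/\delta)$, which is within the bound in the statement.

*Eigenvalues.* Let $g_0,g_1,\dots$ be orthonormal eigenfunctions of the coarsened Laplacian, and put $c_i=|\sum_xh_xg_i(x)\widetilde\Phi(x)|^2$. For $q\le\min\{d,|\mathcal P|\}$, let $R$ project onto the span of $\sqrt h\,g_0,\dots,\sqrt h\,g_{q-1}$.

The quantity $\operatorname{tr}((I-R)\widehat M)$ is the squared distance from $\Phi$ to the maps with coordinates in the span of $g_0,\dots,g_{q-1}$. For $\widetilde\Phi$, the same squared distance is $\sum_{i\ge q}c_i$. Since $D-q\ge1$, Lemma 8 and the triangle inequality give
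$$\sum_{i\ge q}c_i\ge(1-C\varepsilon)(D-q).$$
This rules out $q=|\mathcal P|$, so $|\mathcal P|>d$. Summing by parts,
$$\mathcal E(\widetilde\Phi)=\sum_i\lambda_i(\mathcal P)\,c_i\ge\sum_{q=1}^d\big(\lambda_q(\mathcal P)-\lambda_{q-1}(\mathcal P)\big)\sum_{i\ge q}c_i\ge(1-C\varepsilon)\sum_{i=1}^d\lambda_i(\mathcal P).$$
Therefore $\sigma_n\le(1+C\varepsilon)j\sigma$. Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

### C.2 The Noisy Hypercube

**Proof of Theorem 2(ii).** The operator $P$ multiplies Walsh functions of degree $m$ by $(1-\lambda)^m$. Let $\Pi_j$ be the projection onto degrees at most $j$. Let $\Pi$ be the projection onto functions constant on the cells of a partition $\mathcal P$, where $d<|\mathcal P|\le n$.

The hypothesis and $n>d$ force $n\ge3$, so $q:=2\log n\ge2$. Bonami's inequality [19, Theorem 9.21] states that $\|f\|_{L^q}\le(q-1)^{j/2}\|f\|_{L^2}$ for $f$ of degree at most $j$. By duality, $\|\Pi_j\mathbf 1_S\|^2\le q^jh(S)^{2-2/q}$. Concavity then gives
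$$\operatorname{tr}(\Pi\,\Pi_j)=\sum_{S\in\mathcal P}\frac{\|\Pi_j\mathbf 1_S\|^2}{h(S)}\le q^jn^{2/q}=e\,(2\log n)^j.\tag{8}$$
Under the hypothesis, this is at most $\varepsilon d$.

The coarsened eigenfunctions $g_1,\dots,g_d$ therefore put total weight at least $(1-\varepsilon)d$ on degrees above $j$. Since $\mu_i(\mathcal P)^2=\langle g_i,Pg_i\rangle^2\le\langle g_i,P^2g_i\rangle$,
$$\sum_{i=1}^d\big(1-\mu_i(\mathcal P)^2\big)\ge(1-\varepsilon)\,d\,\big(1-(1-\lambda)^{2j+2}\big)\ge2(1-\varepsilon)^2(j+1)\,\sigma .$$
The last step uses $1-(1-\lambda)^m\ge m\lambda(1-m\lambda/2)$ and $(j+1)\lambda\le\varepsilon$.

On the other hand, $\sum_{i=1}^d(1-\mu_i^2)\le2\sigma$. Lemma 1 now yields $\sigma+\Delta/2\ge(1-2\varepsilon)(j+1)\sigma$, and (1) gives the same bound for $\sigma_n$. ∎
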